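\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{Modelling Assumption}}
\newcommand{\hp}{\mathsf{HP}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\normal}{\mathsf{Normal}}
\newcommand{\alerted}{\mathsf{Alerted}}
\newcommand{\wait}{\mathsf{Wait}}
\newcommand{\lna}{\lambda_{N,A}}
\newcommand{\laa}{\lambda_{A,A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Two Sharp Thresholds For Targeting Privacy-Sensitive Users Who Can Feign Alarm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textit{retailer} who sends targeted \textit{coupons} backs off when a \textit{consumer} seems alarmed about her privacy, so a consumer who dislikes being targeted has reason to feign alarm. We study this game in the two-state Markov model of Huang, Sankar, and Sarwate. An ``Alerted'' consumer always reacts to a targeted coupon, and a ``Normal'' one may react at the same cost. Both parties see the same noisy feedback and share a discount factor $\beta$. We fix a positive initial probability of alarm and let $\beta\to1$, with the probabilities of recovering and of becoming Alerted scaling as $\theta(1-\beta)$ and $\phi(1-\beta)$. The gain of a retailer who can commit to a policy converges to the value of an explicit newsvendor problem. Without commitment there are three regimes, determined by one payoff ratio $\theta^*$. If $\theta<\theta^*$, targeting collapses: the expected discounted number of targeted coupons stays bounded in every Nash equilibrium. If $\theta>\theta^*(1+\phi)$, perfect Bayesian equilibria attain the full commitment value in the limit. Strictly between these thresholds, the best equilibrium gain is bounded away from both zero and the commitment value. Neither the thresholds nor the commitment value depend on the noise, for any fixed informative feedback with finitely many values.

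\textbf{Keywords-}Privacy, strategic consumers, reputation, changing types, commitment, noisy feedback.
\end{abstract}

\section{Introduction}
A personalized coupon can show a consumer that a retailer knows something sensitive about her, and she may respond by shopping elsewhere. Huang, Sankar, and Sarwate~\cite{hss} model this by a hidden Markov state, $\normal$ or $\alerted$. When the cost of a targeted coupon reveals the state, they show that the retailer should target exactly when the probability of the $\alerted$ state is below a threshold. They treat noisy costs heuristically and leave strategic consumers as a direction for future work.

A threshold policy rewards a show of alarm with a period of privacy, and a consumer who understands this can exploit it. The retailer can answer by continuing to target consumers who look alarmed. That is expensive when the alarm is real, so he may be unwilling to carry it out. The goal of this paper is to determine when targeting survives such behavior, and when the retailer's inability to commit costs him anything. Both answers depend on how quickly real alarm comes and goes, relative to the rate at which the parties discount the future.

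\subsection{Main Contributions}
We keep the states, coupons, and retailer costs of~\cite{hss}. We add that the consumer prefers not to be targeted and that, when $\normal$, she can imitate the $\alerted$ reaction at a cost. The parties are equally patient and the feedback is public. We study frequent interaction: $\beta\to1$ with switching probabilities of order $1-\beta$, fixed informative feedback, and a fixed positive initial probability of alarm. The results are as follows.
\begin{enumerate}
\item We find the limiting value of the best policy with commitment. It is attained by a \emph{debt policy}, which the consumer pays off by receiving targeted coupons.
\item We find the exact recovery rate $\theta^*$ below which the retailer gains nothing, in the limit, in any Nash equilibrium. Above it he gains a positive amount in some perfect Bayesian equilibrium.
\item We find the exact recovery rate $\theta^*(1+\phi)$ above which commitment is worth nothing in the limit. Below it every Nash equilibrium falls short of the commitment value.
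\end{enumerate}
Between the thresholds we give an explicit lower bound on the best equilibrium gain, but not its exact value.

\subsection{Related Work}
Our stage game is the chain-store game~\cite{kw}, with the retailer as a long-lived entrant and the $\alerted$ consumer as a commitment type. For equally patient players, \emph{permanent} types, and perfect monitoring, reputation theorems were proved by Cripps, Dekel, and Pesendorfer~\cite{cdp} and by Atakan and Ekmekci~\cite{ae12}. These are the closest precursors of our collapse result, and like them we combine one player's option to imitate with the other's option to withdraw. In~\cite{ae15} the uninformed player's actions are observed with noise. \emph{Changing} types facing short-lived opponents are studied in~\cite{wiseman,egw}, and a finite-horizon chain store with public signals in~\cite{dk}. Our contribution concerns changing types facing an equally patient opponent. We know of no earlier exact threshold on the switching rate in that setting.

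Kennan~\cite{kennan} studies cyclic equilibria of repeated bargaining with a Markov valuation. Escobar and Toikka~\cite{et} obtain efficient equilibria when the private Markov chain is fixed and $\beta\to1$, which corresponds informally to $\theta=\infty$. Our scaling is the one used by P\k{e}ski and Wiseman~\cite{pw} for publicly observed states. Equilibrium responses to targeted advertising in a two-period model appear in~\cite{clpr}.

Several of our tools are borrowed. The debt policy is a form of discounted quota~\cite{frankel}. Related budgets arise with commitment and Markov types in~\cite{gh}, and without commitment and with independent types in~\cite{lr}. We also use Gossner's entropy bound~\cite{gossner}, review blocks~\cite{radner}, stick-and-carrot punishments~\cite{abreu}, and the martingale proof of Harris's correlation inequality.

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:commit} bounds the value of commitment, Section~\ref{sec:collapse} proves the collapse, and Section~\ref{sec:eq} constructs equilibria and locates the second threshold. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

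\section{System Model}\label{sec:model}
At each time $t=0,1,\dots$ the retailer offers a targeted, high privacy risk coupon ($\hp$) or a generic, low privacy risk coupon ($\lp$). Let $z_t=1$ for $\hp$ and $z_t=0$ for $\lp$. The consumer either \emph{accepts} an $\hp$ coupon or \emph{reacts} to it. Let $R_t=1$ if she reacts at time $t$ and $R_t=0$ otherwise, so that $R_t\le z_t$.

\subsection{Consumer Model}
\begin{assumption}\textbf{(State)}
The consumer privately observes $G_t\in\{N,A\}$, for $\normal$ and $\alerted$. The state is a Markov chain, unaffected by play, with $\Pr[G_0=A]=p_0>0$ and transition matrix
\[
\mathbf\Lambda=\begin{pmatrix}1-\lna&\lna\\1-\laa&\laa\end{pmatrix},\qquad \laa\ge\lna .
\]
\end{assumption}

\begin{assumption}\textbf{(Feigning)}
An $\alerted$ consumer reacts to every $\hp$ coupon, while a $\normal$ consumer chooses her response. Relative to an $\lp$ coupon, she loses $a>0$ by accepting and, in either state, $b>a$ by reacting.
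\end{assumption}

A myopic consumer therefore accepts exactly when she is $\normal$, as in~\cite{hss}. We call this behavior \emph{honest}.

\subsection{Retailer Model}
The retailer's expected cost is $C_L$ for an $\lp$ coupon, $C_{HN}<C_L$ for an accepted $\hp$ coupon, and $C_{HA}>C_L$ for a reaction. Relative to $\lp$, he gains $g=C_L-C_{HN}$ from an acceptance and loses $c=C_{HA}-C_L$ from a reaction.

\begin{assumption}\textbf{(Noisy feedback)}
After an $\hp$ coupon both parties observe a signal $y_t$, such as the realized cost. It has law $f_0$ after an acceptance and $f_1$ after a reaction, where $f_0\ne f_1$ are distributions on a finite set. The retailer observes nothing else.
\end{assumption}

Exact feedback is a special case. The \emph{public history} $h_t$ lists the coupons and signals before time $t$.

\subsection{Payoffs and Equilibrium}
Both parties have discount factor $\beta$, and we write $r=1-\beta$. The discounted frequencies of acceptances, reactions, and $\normal$ periods from time $t$ on are
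\[
X_t=r\sum_{j\ge0}\beta^j(z_{t+j}-R_{t+j}),\qquad
Y_t=r\sum_{j\ge0}\beta^jR_{t+j},\qquad
\xi_t=r\sum_{j\ge0}\beta^j\ind\{G_{t+j}=N\}.
\]
The consumer's loss is $\ell_t=aX_t+bY_t$, and the retailer's gain is $w_t=gX_t-cY_t$. She minimizes $\E\ell_0$ and he maximizes $\E w_0$. Strategies may be randomized and may depend on everything the player has observed.

The \emph{commitment value} is the supremum of $\E w_0$ over all retailer strategies and all consumer best responses to them. In a Nash equilibrium the retailer also best responds. In a \emph{perfect Bayesian equilibrium} both strategies are optimal after every history. In those we construct, the retailer's strategy is optimal whatever he believes about the current state.

We consider the limit
\begin{equation}\label{eq:scale}
\beta\to1,\qquad \frac{1-\laa}{1-\beta}\to\theta\in(0,\infty),\qquad \frac{\lna}{1-\beta}\to\phi\in[0,\infty),
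\end{equation}
with $a,b,c,g,p_0,f_0,f_1$ fixed. It describes shopping trips that become frequent while impatience and attitudes to privacy evolve in calendar time.

\subsection{Summary of Main Results}
Let $\xi^A\sim\mathrm{Beta}(\theta,\phi+1)$ and $\xi^N\sim\mathrm{Beta}(\theta+1,\phi)$, with $\xi^N=1$ if $\phi=0$. Let $\xi$ have the law of $\xi^A$ with probability $p_0$ and that of $\xi^N$ otherwise. Define
\begin{equation}\label{eq:wstar}
\theta^*=\frac{ac}{bg},\qquad
w^*=g\max_{0\le x\le1}\big\{x-(1+\theta^*)\,\E(x-\xi)^+\big\}.
\end{equation}
Since $\xi>0$ almost surely, $w^*>0$.

\begin{theorem}\label{th:main}
Under Modelling Assumptions 1--3 and the limit \eqref{eq:scale}, the commitment value converges to $w^*$. Without commitment:
\begin{enumerate}
\item[(i)] If $\theta<\theta^*$, then $\E w_0$ and $\E\ell_0$ are $O(1-\beta)$, uniformly over Nash equilibria.
\item[(ii)] If $\theta^*<\theta<\theta^*(1+\phi)$, there is $\delta>0$ such that, for $\beta$ near $1$, some perfect Bayesian equilibrium has $\E w_0\ge\delta$ and every Nash equilibrium has $\E w_0\le w^*-\delta$.
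\item[(iii)] If $\theta>\theta^*(1+\phi)$, there are perfect Bayesian equilibria with $\E w_0\to w^*$.
\end{enumerate}
\end{theorem}

When alarm wears off and does not return ($\phi=0$), the middle regime is empty. The best equilibrium gain then jumps from zero to the whole commitment value as $\theta$ crosses $\theta^*$.

Rescaling a player's payoffs changes no best response. \emph{From now on we take $a=g=1$.} Then $b>1$, $\theta^*=c/b$, and
\begin{equation}\label{eq:w}
w_t=(1+\theta^*)X_t-\theta^*\ell_t .
\end{equation}

\section{Optimal Policies with Commitment}\label{sec:commit}
\subsection{Properties of the Discounted Normal Time}
Let $F_G$ be the distribution function of $\xi^G$, and let $\psi_G(x)=\E(x-\xi^G)^+=\int_0^xF_G$. Beta laws for exponentially smoothed two-state chains are classical~\cite{wf}. We include a derivation.

\begin{lemma}\label{lm:beta}
Under \eqref{eq:scale}, the law of $\xi_0$ given $G_0=G$ converges to that of $\xi^G$. On $[0,1)$ we have $F_N\le F_A$ and
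\begin{equation}\label{eq:ode}
\psi_A+\theta(\psi_A-\psi_N)=xF_A,\qquad \psi_N+\phi(\psi_N-\psi_A)=(x-1)F_N .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $j$th moments in $\xi_0=r\ind\{G_0=N\}+\beta\xi_1$ and compare terms of order $r$. Any subsequential limits $m_j^G$ of the moments satisfy
\[
(j+\theta)m_j^A=\theta m_j^N,\qquad (j+\phi)m_j^N=jm_{j-1}^N+\phi m_j^A .
\]
The unique solution is $m_j^N=\prod_{i=1}^j\frac{\theta+i}{\theta+\phi+i}$ and $m_j^A=\prod_{i=1}^j\frac{\theta+i-1}{\theta+\phi+i}$. These are the stated beta moments, and moments determine a law on $[0,1]$.

On $(0,1)$ the densities are $F_A'=C\theta x^{\theta-1}(1-x)^\phi$ and $F_N'=C\phi x^\theta(1-x)^{\phi-1}$, with the same constant $C$. Hence $F_A-F_N=Cx^\theta(1-x)^\phi\ge0$. It follows that $xF_A'=\theta(F_A-F_N)$ and $(1-x)F_N'=\phi(F_A-F_N)$. Integrating from $0$ gives \eqref{eq:ode}.
\end{IEEEproof}

The retailer would like to impose larger losses on consumers who are $\normal$ more often. The next lemma shows that feigning prevents this. Let $\F_t$ be generated by $G_t$ and everything that happened before time $t$.

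\begin{lemma}\label{lm:cov}
Suppose the consumer best responds to some retailer strategy. For every bounded nondecreasing $\chi$,
\[
\Cov\big(\ell_0,\chi(\xi_0)\big)\le0\qquad\text{and}\qquad \Cov\big(\ell_t,\chi(\xi_t)\mid\F_t\big)\le0\ \text{ almost surely.}
\]
\end{lemma}
\begin{IEEEproof}
Let $L(h,G)$ be her optimal continuation loss at public history $h$ in state $G$. A $\normal$ consumer has more responses available and, since $\laa\ge\lna$, is at least as likely to be $\normal$ next period. Value iteration therefore gives $L(h,N)\le L(h,A)$. A best response satisfies $\E[\ell_s\mid\F_s]=L(h_s,G_s)$ almost surely.

Let $\F_s^-$ be generated by everything before time $s$. Expand the covariance as a sum over martingale increments along $\F_t\subset\F_{t+1}^-\subset\F_{t+1}\subset\cdots$. For the first claim, start from the trivial field $\F_0^-$. A step from $\F_s$ to $\F_{s+1}^-$ does not change the conditional mean of $\chi(\xi_t)$, because play does not affect the chain. A step from $\F_s^-$ to $\F_s$ reveals only $G_s$. The outcome $N$ gives the smaller conditional mean of $\ell_t$. By monotone coupling of the chain, it gives the larger conditional mean of $\chi(\xi_t)$. Every term of the sum is thus nonpositive.
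\end{IEEEproof}

\subsection{The Value of Commitment}
Let $U_t=\xi_t-X_t\ge0$ be the discounted frequency of $\normal$ periods without an acceptance.

\begin{theorem}\label{th:commit}
For every $\beta$, every retailer strategy, and every consumer best response,
\[
\E w_0\le\max_{0\le x\le1}\big\{x-(1+\theta^*)\E(x-\xi_0)^+\big\}-(1+\theta^*)\,\E\min\{bY_0,U_0\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:commit}. The maximum is a newsvendor problem. The retailer fixes the consumer's total loss $x$ in advance. She bears it through acceptances as far as her $\normal$ time $\xi_0$ allows, and the remainder through reactions, which hurt him too. Section~\ref{sec:eq} attains this value in the limit, although neither party knows $\xi_0$ in advance.

\section{Consumers with Persistent Alerts}\label{sec:collapse}
Fix a Nash equilibrium, and suppose that $\beta\ge1/2$ and $\laa\ge\beta^\vartheta$ for some $\vartheta>0$. Let $P$ be the equilibrium law of the public history. Let $Q$ be its law when the retailer keeps his strategy and the consumer always reacts. A consumer who has been $\alerted$ throughout generates $Q$, so
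\begin{equation}\label{eq:grain}
P(h_t)\ge p_0\beta^{\vartheta t}Q(h_t).
\end{equation}
When $Q(h_t)>0$, put $\mu(h_t)=p_0\beta^{\vartheta t}Q(h_t)/P(h_t)\in(0,1]$ and $I(h_t)=-\log\mu(h_t)$. Let $\sigma(h_t)$ be the equilibrium probability that $R_t=1$ given $h_t$. For $h=h_t$ define
\begin{gather*}
Z(h)=\E_Q\Big[r\sum_{j\ge0}\beta^jz_{t+j}\,\Big|\,h\Big],\\
Y(h)=\E_P\Big[r\sum_{j\ge0}\beta^j\sigma(h_{t+j})\,\Big|\,h\Big],\qquad
S(h)=\E_Q\Big[r\sum_{j\ge0}\beta^j\sigma(h_{t+j})\,\Big|\,h\Big].
\end{gather*}
Thus $Y(h)=\E[Y_t\mid h]$, and $S$ evaluates the same flow under $Q$.

\begin{lemma}\label{lm:two}
Let $\Delta>0$ be the total variation distance between $f_0$ and $f_1$. For $\eta\in(0,1)$ and $Q(h)>0$,
\[
(1+\theta^*)Y(h)\le Z(h),\qquad (1-\eta)Z(h)\le S(h)+\frac{r\,(I(h)+2\vartheta)}{8\eta\Delta^2}.
\]
\end{lemma}
\begin{IEEEproof}
The consumer could react forever once $h$ is reached, so $\E[X_t\mid h]+bY(h)\le bZ(h)$. The retailer could offer $\lp$ forever, so $\E[X_t\mid h]\ge cY(h)$. Together these give the first inequality.

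The second is an entropy bound in the manner of~\cite{gossner,egw}. Let $\pi$ be the probability of $\hp$ at $h$, and let $\alpha$ be the equilibrium probability that this coupon is accepted, so that $\sigma(h)=\pi(1-\alpha)$. Let $d(h)$ be the relative entropy of the law of the next history $h'$ under $Q$ with respect to its law under $P$. Pinsker's inequality gives $d(h)\ge2\pi\alpha^2\Delta^2$. Since $\alpha\le\eta+\alpha^2/(4\eta)$,
\begin{equation}\label{eq:flow}
(1-\eta)\pi\le\sigma(h)+d(h)/(8\eta\Delta^2).
\end{equation}
The definition of $\mu$ gives $d(h)=I(h)-\E_Q[I(h')\mid h]+\vartheta\log(1/\beta)$. Sum by parts, using $I\ge0$ and $\log(1/\beta)\le2r$, to obtain
\[
\E_Q\Big[\sum_{j\ge0}\beta^jd(h_{t+j})\,\Big|\,h\Big]\le I(h)+2\vartheta .
\]
Now take the discounted sum of \eqref{eq:flow} under $Q$.
\end{IEEEproof}

\begin{theorem}\label{th:collapse}
Let $0<\vartheta<\theta^*$. There is a constant $C$, depending only on $\vartheta$, the payoffs, and $\Delta$, with the following property. If $\beta\ge1/2$ and $\laa\ge\beta^\vartheta$, then every Nash equilibrium satisfies
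\[
\E\sum_{t\ge0}\beta^tz_t\le C\,p_0^{-1/\vartheta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:collapse}. The bound does not depend on $\beta$, while the discounted number of periods is $1/(1-\beta)$. The proof uses the state dynamics only through \eqref{eq:grain}. It therefore also covers the coupon-dependent transitions of~\cite{hss}, provided the $\alerted$ state persists with probability at least $\beta^\vartheta$ under both coupons.

\section{Self-Enforcing Policies under Noisy Cost Feedback}\label{sec:eq}
Throughout this section we work in the limit \eqref{eq:scale}.

\subsection{Estimating the Consumer's Response}
Divide time into blocks of $n=\lceil r^{-1/2}\rceil$ periods and put $q=1-\beta^n$, so that $q\sim nr\sim\sqrt r$. Since $f_0\ne f_1$, there is a function $J$ of the signal with mean $0$ under $f_0$ and mean $1$ under $f_1$. For a block starting at time $t$, let
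\[
\bar R=\frac rq\sum_{i<n}\beta^iR_{t+i},\qquad
\hat R=\text{the point of $[0,1]$ nearest to }\ \frac rq\sum_{i<n}\beta^iz_{t+i}J(y_{t+i}).
\]
The estimate $\hat R$ is public.

\begin{lemma}\label{lm:est}
$\E[(\hat R-\bar R)^2\mid\F_t]=O(1/n)$, uniformly over strategies and histories.
\end{lemma}
\begin{IEEEproof}
The variables $z_sJ(y_s)-R_s$ are bounded martingale differences, and their weights are $O(1/n)$. Projecting onto $[0,1]$ cannot increase the distance to $\bar R\in[0,1]$.
\end{IEEEproof}

\subsection{The Debt Policy}
The policy has a cap $H\in(0,1)$, an initial debt $x\in(0,H]$, a floor $\varepsilon\in(0,x/2)$, and a credit rate $b'\in(1,b)$. Let $k=\lceil r^{-1/4}\rceil$. A block that starts with debt $D$ is \emph{targeted} if $D\ge\varepsilon$ and at least one of the following holds:
\begin{itemize}
\item $D\ge H$;
\item the preceding block was targeted and had $\hat R<1/2$;
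\item the index of the block is a multiple of $k$ (a \emph{probe}).
\end{itemize}
Otherwise the block is \emph{quiet}. The retailer offers $\hp$ throughout a targeted block ($z=1$) and $\lp$ throughout a quiet one ($z=0$). At the end of the block the debt becomes
\begin{equation}\label{eq:debt}
D'=\frac{D-qz\,\big(1+(b'-1)\hat R\big)}{1-q}.
\end{equation}
The debt earns interest and is repaid by receiving targeted coupons, so feigning cannot reduce the consumer's total loss. A reaction is credited at slightly less than it costs her. Both parties therefore want as few reactions as possible.

\begin{theorem}\label{th:debt}
Fix $0<x\le H<1$ and $\delta>0$, and let
\[
w(x,H)=x-(1+\theta^*)\frac{\E(x-\xi)^+}{F_A(H)} .
\]
For $\beta$ near $1$ in the limit \eqref{eq:scale}:
\begin{enumerate}
\item[(a)] some debt policy gives $\E w_0\ge w(x,H)-\delta$ against every best response;
\item[(b)] some perfect Bayesian equilibrium has $\E w_0\ge w(x,H)-\delta$, provided that
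\begin{equation}\label{eq:cap}
(1+\theta^*)\,\psi_A(H)<H\,F_A(H).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:debt}. Condition \eqref{eq:cap} says that the retailer still wants to continue when the debt is at its cap and he is sure that the consumer is $\alerted$.

\subsection{When Commitment Matters}
The debt policy approaches $w^*$ as $H\to1$, but \eqref{eq:cap} fails near $H=1$ when $\theta<\theta^*(1+\phi)$. The next theorem, proved in Appendix~\ref{app:gap}, shows that no other equilibrium reaches $w^*$ in this case.

\begin{theorem}\label{th:gap}
If $\theta<\theta^*(1+\phi)$, there is $\delta>0$ such that, for $\beta$ near $1$ in the limit \eqref{eq:scale}, every Nash equilibrium has $\E w_0\le w^*-\delta$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The functions $x\mapsto\E(x-\xi_0)^+$ are $1$-Lipschitz, so by Lemma~\ref{lm:beta} they converge uniformly on $[0,1]$. Theorem~\ref{th:commit} then bounds the commitment value by $w^*+o(1)$. Theorem~\ref{th:debt}(a) gives the matching lower bound, because $\sup_{x\le H}w(x,H)\to w^*$ as $H\to1$.

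For (i), apply Theorem~\ref{th:collapse} with any $\vartheta\in(\theta,\theta^*)$.

For (ii), $F_A(H)$ is asymptotic to a multiple of $H^\theta$ as $H\to0$, so $\psi_A(H)/(HF_A(H))\to1/(1+\theta)$. Hence \eqref{eq:cap} holds for small $H$. Since $\psi_N\le\psi_A$, it implies $w(H,H)>0$. Apply Theorems~\ref{th:debt}(b) and~\ref{th:gap}.

For (iii), as $H\to1$ the same ratio tends to $1-\E\xi^A=(1+\phi)/(1+\theta+\phi)$. This is less than $1/(1+\theta^*)$ exactly when $\theta>\theta^*(1+\phi)$. Apply Theorem~\ref{th:debt}(b), letting $H\to1$ and $\delta\to0$ slowly with $\beta$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
We studied a retailer who interacts frequently with an equally patient consumer who can feign alarm. If real alarm fades at a rate below $\theta^*$, any fixed positive chance of it protects even a $\normal$ consumer from almost all targeting. If it fades faster, the prospect of recovery makes it credible to keep targeting an apparently alarmed consumer. Beyond $\theta^*(1+\phi)$ the retailer can do as well, in the limit, as if he could commit. Fixed noise in the feedback moves neither threshold.

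Three questions remain open: the exact best equilibrium gain in the middle regime, the behavior at the thresholds themselves, and the effect of feedback that only the retailer sees.

\appendices

\section{Proof of Theorem~\ref{th:commit}}\label{app:commit}
\begin{IEEEproof}
Let $\Phi(x,s)=x-(1+\theta^*)(x-s)^+=(1+\theta^*)\min\{x,s\}-\theta^*x$. Since $\min\{\ell_0,\xi_0\}=X_0+\min\{bY_0,U_0\}$, equation \eqref{eq:w} gives
\[
w_0=\Phi(\ell_0,\xi_0)-(1+\theta^*)\min\{bY_0,U_0\}.
\]
Let $x^*\in[0,1]$ be a quantile of $\xi_0$ of order $1/(1+\theta^*)$. Put $\chi(s)=-\theta^*$ for $s<x^*$ and $\chi(s)=1$ for $s>x^*$. By the choice of $x^*$, we can pick $\chi(x^*)\in[-\theta^*,1]$ so that $\E\chi(\xi_0)=0$. The function $\chi$ is nondecreasing, and $\chi(s)$ is a supergradient of the concave function $\Phi(\cdot,s)$ at $x^*$. Therefore
\[
\E\Phi(\ell_0,\xi_0)\le\E\Phi(x^*,\xi_0)+\E\big[(\ell_0-x^*)\chi(\xi_0)\big].
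\]
The last term equals $\Cov(\ell_0,\chi(\xi_0))$, which is nonpositive by Lemma~\ref{lm:cov}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:collapse}}\label{app:collapse}
\begin{IEEEproof}
Choose $\eta>0$ so that $\zeta=(1+\vartheta)/\big((1+\theta^*)(1-\eta)\big)<1$. By Lemma~\ref{lm:two} there is a constant $C_0$ such that
\begin{equation}\label{eq:upper}
(1+\vartheta)Y(h)\le\zeta\big[S(h)+C_0r(1+I(h))\big]\qquad\text{whenever }Q(h)>0.
\end{equation}
We now bound $Y$ from below. Let
\[
\Gamma=\sup_{h:\,Q(h)>0}\mu(h)S(h)^\vartheta\le1 .
\]
Put $M(h)=\mu(h)S(h)^{1+\vartheta}$ if $Q(h)>0$, and $M(h)=0$ otherwise. For $Q(h)>0$ we have $S(h)=r\sigma(h)+\beta\E_Q[S(h')\mid h]$. The mean value theorem and Jensen's inequality give
\[
S(h)^{1+\vartheta}\le(1+\vartheta)S(h)^\vartheta\,r\sigma(h)+\beta^{1+\vartheta}\,\E_Q[S(h')^{1+\vartheta}\mid h].
\]
Multiply by $\mu(h)$ and use $\beta^\vartheta\mu(h)Q(h'\mid h)=\mu(h')P(h'\mid h)$. This yields
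\[
M(h)\le(1+\vartheta)\Gamma\,r\sigma(h)+\beta\,\E_P[M(h')\mid h],
\]
which is trivially true also when $Q(h)=0<P(h)$. Since $M$ is bounded, iteration gives $M(h)\le(1+\vartheta)\Gamma Y(h)$. Combining this with \eqref{eq:upper},
\begin{equation}\label{eq:self}
\mu(h)S(h)^{1+\vartheta}\le\zeta\Gamma\big[S(h)+C_0r(1+I(h))\big].
\end{equation}
Let $C_1=2\zeta C_0/(1-\zeta)$, and consider any $h$ with $Q(h)>0$.

Case 1: $S(h)>C_1r(1+I(h))$. Dividing \eqref{eq:self} by $S(h)$ gives $\mu(h)S(h)^\vartheta\le\frac{1+\zeta}2\Gamma$.

Case 2: $S(h)\le C_1r(1+I(h))$. Then $\mu(h)S(h)^\vartheta\le(C_1r)^\vartheta e^{-I(h)}(1+I(h))^\vartheta\le(C_2r)^\vartheta$ for a constant $C_2$.

Hence $\Gamma\le\max\{\frac{1+\zeta}2\Gamma,(C_2r)^\vartheta\}$, and so $\Gamma\le(C_2r)^\vartheta$. At the empty history $h_0$ we have $\mu=p_0$, so $S(h_0)\le C_2rp_0^{-1/\vartheta}$. Lemma~\ref{lm:two} then gives $Z(h_0)\le C_3rp_0^{-1/\vartheta}$. Finally, $\E[X_0+Y_0]\le\E\ell_0\le bZ(h_0)$. Dividing by $r$ completes the proof.
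\end{IEEEproof}

\section{Proof of Theorem~\ref{th:debt}}\label{app:debt}
\begin{IEEEproof}
Regard the debt policy as an automaton with countably many \emph{ordinary} states and initial state $s_0$. The debt of a state is the debt at the start of its block. We fix $b'$ near $b$, then $\varepsilon$ small, and let $r\to0$ last. All error terms are uniform over states and consumer strategies. Expectations in Steps 1--3 start from an arbitrary ordinary state with debt $D$ and consumer state $G$. Starting inside a block changes the estimates by $O(q)$, so we may start at the beginning of one.

\emph{Step 1: Accounting.}
A targeted block starts with debt at least $\varepsilon$ and lowers it by $O(q)$. A quiet block starts with debt below $H$. So the debt stays in $[\varepsilon/2,H/(1-q)]$. Summing \eqref{eq:debt} over blocks $i$ gives
\[
D=\sum_{i\ge0}q(1-q)^iz_i\big(1+(b'-1)\hat R_i\big).
\]
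By Lemma~\ref{lm:est}, $D=\E[X_0+b'Y_0]+o(1)$ for every consumer strategy. Consequently
\begin{equation}\label{eq:account}
\E\ell_0=D+(b-b')\E Y_0+o(1),\qquad \E w_0=D-(b'+c)\E Y_0+o(1).
\end{equation}

\emph{Step 2: The honest consumer.}
Put $\Psi_G=\psi_G/F_A(H)$. Its derivative is bounded, nondecreasing, and uniformly continuous on $[0,(1+H)/2]$, and $\Psi_A'(H)=1$. We claim that honest play gives
\begin{equation}\label{eq:honest}
b'\,\E Y_0\le\Psi_G(D)+\Psi_N'(2\varepsilon)+o(1).
\end{equation}
Consider a block that moves $(D,G)$ to $(D',G')$. The probability that $G'\ne G$ is $\theta q+o(q)$ if $G=A$ and $\phi q+o(q)$ if $G=N$. With probability $1-O(q)$ the consumer's state is constant in the block. Thus $D'-D=O(q)$, and its mean is $q(D-zb')+o(q)$ if $G=A$ and $q(D-z)+o(q)$ if $G=N$. A first-order expansion and \eqref{eq:ode} give
\[
\E\big[qb'\bar R+(1-q)\Psi_{G'}(D')\big]-\Psi_G(D)=q\,e+o(q),
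\qquad
e=\begin{cases}zb'\,(1-\Psi_A'(D))&G=A,\\(1-z)\,\Psi_N'(D)&G=N.\end{cases}
\]
Summing over blocks, it suffices to show that $\sum_iq(1-q)^i\,\E e_i\le\Psi_N'(2\varepsilon)+o(1)$.

Call a block \emph{irregular} if the consumer switches state at one of its $n$ transitions, or if $|\hat R-\bar R|\ge1/2$. By Lemma~\ref{lm:est} this has probability $O(q+1/n)$. Discard the first $k$ blocks, the blocks whose index is a multiple of $k$, and every block with an irregular block among its $k$ predecessors. Their expected total weight is $O(kq+1/k+k/n)=o(1)$, and $e$ is bounded. Consider a remaining block.

Case 1: $G=A$. If the preceding block was targeted, it had $\bar R=1$ and hence $\hat R>1/2$. So the present block is targeted only if $D\ge H$, and $e\le0$.

Case 2: $G=N$ and $D>2\varepsilon$. Since $kq\to0$, the debt exceeded $\varepsilon$ in the $k$ preceding blocks. One of them was a probe. That block and each later one was targeted and had $\hat R<1/2$. So $z=1$ and $e=0$.

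Case 3: $G=N$ and $D\le2\varepsilon$. Then $e\le\Psi_N'(2\varepsilon)$.

This proves \eqref{eq:honest}.

\emph{Step 3: Best responses.}
By the first equation in \eqref{eq:account}, a best response has $\E Y_0$ at most $o(1)$ above its value under honest play. By the second, it gives the retailer
\begin{equation}\label{eq:value}
\E w_0\ge D-(1+c/b')\big[\Psi_G(D)+\Psi_N'(2\varepsilon)\big]-o(1).
\end{equation}
Here $\Psi_N'(2\varepsilon)=O(\varepsilon^{1+\theta})$, and $c/b'\to\theta^*$ as $b'\to b$. Averaging over $G_0$ at $D=x$ proves (a).

Now assume \eqref{eq:cap}. Take $b'$ close enough to $b$ that $\kappa=1-(1+c/b')\Psi_A(H)/H>0$. By convexity, $\Psi_G(D)\le\Psi_A(D)\le D\Psi_A(H)/H+o(1)$. So the right side of \eqref{eq:value} is at least $\kappa\varepsilon/2-O(\varepsilon^{1+\theta})-o(1)$. For small $\varepsilon$, and then small $r$, it exceeds a constant $v>0$ at every ordinary state and for both values of $G$.

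\emph{Step 4: Punishing the retailer.}
We enlarge the automaton, using a large constant $B$. State $\wait_j$ prescribes $j$ periods of $\lp$ followed by $s_0$. Let $j_0$ and $j_1$ be the largest integers with $\beta^{j_0}\ge B^2q$ and $\beta^{j_1}\ge(B^2+B)q$. A \emph{penalty block} prescribes $n$ coupons of type $\hp$. It leads to $\wait_{j_0}$ if their signals give $\hat R\ge1-n^{-1/4}$, and to $\wait_{j_1}$ otherwise. A deviation by the retailer in an ordinary or waiting state starts a penalty block. A deviation inside a penalty block leaves the automaton's state unchanged.

The consumer uses an optimal stationary policy against this automaton. She accepts an unscheduled $\hp$ coupon when $\normal$, which is optimal because its signal is ignored. Her strategy is thus optimal after every history. Let $V(s,G)$ and $L(s,G)$ be the resulting continuation gain and loss. At ordinary states, $v\le V\le1$ and $v\le L\le b$.

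We have $V(\wait_j,\cdot)=\beta^j\mathbf\Lambda^jV(s_0,\cdot)$, and likewise for $L$. For small $r$, the second eigenvalue of $\mathbf\Lambda$ lies in $[0,\beta^{\theta/2}]$. Hence, whenever $\beta^j\le\sqrt q$,
\begin{equation}\label{eq:wait}
V(\wait_j,G)=\beta^j(\bar V+o(1)),\qquad L(\wait_j,G)=\beta^j(\bar L+o(1)),
\end{equation}
where $\bar V\in[v,1]$ and $\bar L\in[v,b]$ are the stationary averages of $V(s_0,\cdot)$ and $L(s_0,\cdot)$.

Start a penalty block in either consumer state, and let $\gamma$ be the probability that it leads to $\wait_{j_1}$. Lemma~\ref{lm:est} gives $1-\E\bar R\le\gamma+o(1)$. By \eqref{eq:wait}, her loss is at least
\[
q\big[b-(b-1)\gamma+(B^2+B\gamma)\bar L-o(1)\big].
\]
Reacting throughout the block would lead to $\wait_{j_0}$ with probability $1-o(1)$, for a loss of $q[b+B^2\bar L+o(1)]$. If $Bv>b$, optimality therefore forces $\gamma=o(1)$ and $\E\bar R=1-o(1)$. So at the start of a penalty block, for both values of $G$,
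\begin{equation}\label{eq:pen}
V=q\big[B^2\bar V-c+o(1)\big].
\end{equation}

\emph{Step 5: The retailer's incentives.}
We show that no one-period deviation is profitable, even if he knows $G$.

In an ordinary or waiting state, a deviation earns at most $r=o(q)$ and is followed by \eqref{eq:pen}. Conforming earns at least $v$ in an ordinary state. In $\wait_j$ with $j\le j_0$, it earns at least $v\sqrt q$ if $\beta^j>\sqrt q$, and at least $q[B^2\bar V-o(1)]$ otherwise. In each case conforming is better for small $r$.

At any state $s$ of a penalty block, \eqref{eq:wait} gives $|V(s,G)-qB^2\bar V|\le q(B+c+2)$ for small $r$. A deviation only lets the consumer's chain run for one period. With $K=\theta+\phi+1$, it earns at most
\[
\beta V(s,G)+Kr\,|V(s,A)-V(s,N)| .
\]
This is at most $V(s,G)$ if $2K(B+c+2)\le B^2v-(B+c+2)$, which holds for large $B$.

By the one-shot deviation principle, the automaton is optimal from every $(s,G)$ for a retailer who observes the consumer's state. It does not use that information, so it is optimal for the actual retailer under every belief. The two strategies form a perfect Bayesian equilibrium, and \eqref{eq:value} gives (b).
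\end{IEEEproof}

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
\begin{IEEEproof}
Suppose the claim fails. By Theorem~\ref{th:commit} and Lemma~\ref{lm:beta}, there is then a sequence of Nash equilibria with $r\to0$ such that
\begin{equation}\label{eq:slack}
\E w_0\to w^*,\qquad \E\min\{Y_0,U_0\}\to0 .
\end{equation}
We derive contradictory bounds on $T=\E\big[r\sum_t\beta^tR_tw_{t+1}\big]$, which measures the retailer's prospects just after a reaction.

\emph{Step 1: Reactions do not vanish.}
Let $\mathcal E=\{\xi_0<w^*/2\}$. Its probability has a positive limit because $p_0>0$. Apply Lemma~\ref{lm:cov} with $\chi(\xi_0)=-\ind_{\mathcal E}$, and use $X_0\le\xi_0$:
\[
\E w_0\le\E\ell_0\le\E[\ell_0\mid\mathcal E]\le w^*/2+b\,\E Y_0/\Pr[\mathcal E].
\]
Hence $\liminf\E Y_0>0$.

\emph{Step 2: A lower bound.}
Let block $i$ consist of the times $in,\dots,(i+1)n-1$. Since $|w_{t+1}-w_t|=O(r)$,
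\[
T=\sum_{i\ge0}q(1-q)^i\,\E[\bar R_i\,w_{(i+1)n}]+O(q).
\]
By Lemma~\ref{lm:est}, replacing $\bar R_i$ with $\hat R_i$ changes this by $o(1)$. The estimate $\hat R_i$ is nonnegative and is determined by $h_{(i+1)n}$. Also $\E[w_t\mid h_t]\ge0$, since the retailer could offer $\lp$ forever. Thus $T\ge-o(1)$.

\emph{Step 3: An upper bound.}
We have $\E\xi^A=\theta/(1+\theta+\phi)$, so the hypothesis says that $(1+\theta^*)\E\xi^A<\theta^*$. Choose $\eta\in(0,1)$ and $\kappa>0$ with $(1+\theta^*)\E\xi^A-\theta^*(1-\eta)<-\kappa$. Given $G_t=A$, the event $\{\xi_t>1-\eta\}$ has probability at least some constant $\rho>0$ for small $r$. Apply Lemma~\ref{lm:cov} to its indicator, and use $\ell_t\ge\xi_t-U_t$. On $\{G_t=A\}$ this gives
\[
\E[\ell_t\mid\F_t]\ge\E[\ell_t\mid\F_t,\ \xi_t>1-\eta]\ge1-\eta-\E[U_t\mid\F_t]/\rho .
\]
Now use \eqref{eq:w} and $X_t\le\xi_t$ when $G_t=A$, and $w_t\le1$ when $G_t=N$. For small $r$,
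\[
\E[w_t\mid\F_t]\le-\kappa+\frac{\theta^*}\rho\E[U_t\mid\F_t]+(1+\kappa)\ind\{G_t=N\}.
\]
Since $R_t$ is $\F_{t+1}$-measurable,
\[
T\le-\kappa\,\E Y_0+\frac{\theta^*}\rho\,\E\Big[r\sum_t\beta^tR_tU_{t+1}\Big]+(1+\kappa)\,\E\Big[r\sum_t\beta^tR_t\ind\{G_{t+1}=N\}\Big].
\]
The last expectation is at most $\E\min\{Y_0,U_0\}+(1-\laa)$, because a reaction in the $\normal$ state counts toward both $Y_0$ and $U_0$.

For the middle term, $U_{t+1}\le1$ and $\beta^{t+1}U_{t+1}\le U_0$, so $U_{t+1}\le\beta^{-(t+1)/2}\sqrt{U_0}$. The sum inside the expectation is therefore at most $Y_0$ and, for $\beta\ge1/2$, at most $3\sqrt{U_0}$. So it is at most $3\sqrt{\min\{Y_0,U_0\}}$.

By \eqref{eq:slack} both terms tend to zero. Hence $T\le-\kappa\,\E Y_0+o(1)$, which contradicts Steps 1 and 2.
\end{IEEEproof}

\end{document}
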